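# Optimally conditioned biorthogonalization through an adapted sketch

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well conditioned the output of the sketched two-sided Gram–Schmidt process can be made by the choice of the sketching matrix. For any two full-rank matrices $X,Y$ with $m$ columns, we construct an $\varepsilon$-subspace embedding with at most $2m$ rows for which the process does not break down. The resulting sketch-biorthogonal bases, normalized so that paired vectors have equal length, have condition number $O(m^{3/2}/\varepsilon)$. If the columns may be rescaled freely, the bound becomes $O(m/\varepsilon)$ in complex arithmetic and $O(m\log m/\varepsilon)$ in real arithmetic. The first two bounds are optimal for all $m$ and $\varepsilon$, and the third is optimal for $\varepsilon\le m^{-2}$. The sketch is obtained by a deterministic sequence of rank-one updates. The results are applied to the nonsymmetric Lanczos algorithm and to LU factorization without pivoting.

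## 1. Introduction

The two-sided Gram–Schmidt process turns two matrices $X$ and $Y$ with $m$ columns into biorthogonal bases $Q$ and $P$, preserving the span of the first $k$ columns for every $k$. It underlies the nonsymmetric Lanczos algorithm. The process may break down, and its output may be arbitrarily ill-conditioned even when $X$ and $Y$ have orthonormal columns. The classical remedy, look-ahead [11], relaxes biorthogonality to a block condition.

Grigori, Piccinini and Simunec [9], building on randomized Gram–Schmidt [2], instead impose $(\Omega P)^T\Omega Q=I$ for a random $\varepsilon$-subspace embedding $\Omega$. They observe that the bases often become much better conditioned. They explain this by showing that Gaussian sketches of two fixed vectors are rarely almost orthogonal [9, Proposition 4.1], but they do not bound the condition number.

A sketch acts on the process only by changing the inner product, and $\varepsilon$ limits the size of that change. In this work we ask: *what is the best condition number that a distortion $\varepsilon$ can guarantee, if the sketch may be chosen for the given input?* The answer is a limit on every sketching strategy, random or not. To our knowledge, the question has not been considered before. We prove that the worst case over all inputs has the following order.

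| normalization | real arithmetic | complex arithmetic |
|---|---|---|
| $\Vert q_k\Vert=\Vert p_k\Vert$, as in [9, Remark 2.4] | $m^{3/2}/\varepsilon$ | $m^{3/2}/\varepsilon$ |
| best column scaling | $m\log m/\varepsilon$ if $\varepsilon\le m^{-2}$ | $m/\varepsilon$ |

For real arithmetic, the best scaling and $\varepsilon>m^{-2}$, we only prove that the order lies between $m/\varepsilon$ and $m\log m/\varepsilon$.

The closest quantitative results concern Gaussian elimination, since the process amounts to an LU factorization of $(\Omega Y)^T\Omega X$. After a Gaussian perturbation of norm about $\varepsilon$, the estimate of Sankar, Spielman and Teng [12] and a union bound control the inverses of all leading blocks of an $m\times m$ matrix at the level $m^2/\varepsilon$. Our perturbation bounds the larger quantity $\|L^{-1}\|\|U^{-1}\|$ by $O(m/\varepsilon)$, with an extra logarithm in the real case. The corresponding question for eigenvector bases is the approximate diagonalization problem of Davies [7], see also [3]. Data-dependent sketches for one-sided Krylov methods are studied in [4].

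Our construction increases the product of all leading minors, multiplied by a barrier. Maximizing a product in order to stay away from its zeros is the idea behind the polynomial proofs of plank theorems by Ortega-Moreno [10] and Zhao [15]. Glazyrin, Karasev and Polyanskii [8] add a multiplier to keep the maximum inside a ball. Colbrook [6] combines rank-one updates, sign vectors and Jensen's formula to regularize eigenproblems deterministically. We also use a rescaling theorem of Tselishchev [14]. Two observations lead to the sharp orders here. First, the product of the minors has degree at most $m$ along a rank-one line, although its total degree is $m(m+1)/2$. Second, the positions of its zeros on such lines control all the oblique projectors of the process at once.

Section 2 collects the preliminary material, and Section 3 describes the construction of the sketch. Section 4 contains the main theorem, with its upper and lower bounds. Applications are given in Section 5 and closing comments in Section 6.

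### 1.1. Notation

The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$. The columns of $X$ are $x_1,\dots,x_m$, and $X_k=[x_1,\dots,x_k]$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\kappa=\sigma_{\max}/\sigma_{\min}$. The letters $c,C$ denote positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$. Throughout, $m\ge2$, $0<\varepsilon\le1/2$, and arithmetic is exact.

## 2. Preliminaries

In this section we express the process in terms of a Hermitian matrix and reduce its conditioning to the study of quadratic forms.

### 2.1. Sketch-biorthogonal bases

Let $X,Y\in\mathbb K^{n\times m}$ have full column rank, and let $\mathcal V=\operatorname{range}X+\operatorname{range}Y$ have dimension $d\le2m$. A matrix $\Omega\in\mathbb K^{s\times n}$ is an *$\varepsilon$-embedding* for $\mathcal V$ if
$$|(\Omega y)^*\Omega x-y^*x|\le\varepsilon\|x\|\|y\|\qquad\text{for all }x,y\in\mathcal V .$$
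Let $V$ be an orthonormal basis of $\mathcal V$. The condition says that $W=(\Omega V)^*\Omega V$ belongs to
$$\mathcal W=\{W=W^*\in\mathbb K^{d\times d}:\ \|W-I\|\le\varepsilon\}.$$
Conversely, every $W\in\mathcal W$ comes from the sketch $\Omega=W^{1/2}V^*$, which has $d$ rows. We therefore identify $\mathcal V$ with $\mathbb K^d$ and work with $W$.

The process [9, Algorithm 3.1] computes $Q,P$ such that
$$P^*WQ=I,\qquad \operatorname{range}Q_k=\operatorname{range}X_k,\qquad \operatorname{range}P_k=\operatorname{range}Y_k\qquad(1\le k\le m).\tag{2.1}$$
Writing $Q=XU^{-1}$ and $P=YL^{-*}$, we see that (2.1) is an LU factorization $Y^*WX=LU$. It exists exactly when all the minors
$$f_k(W)=\det(Y_k^*WX_k)$$
are nonzero, and otherwise the process breaks down. The solution is unique up to a *scaling* $(QD,PD^{-*})$ with $D$ diagonal. We call it *balanced* if $\|q_k\|=\|p_k\|$ for all $k$. Since (2.1) involves only the nested ranges, in Sections 3 and 4.1 we assume that $X$ and $Y$ have orthonormal columns.

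From $P^*WQ=I$ we get
$$\kappa(Q),\ \kappa(P)\le\tfrac32\|Q\|\|P\|,\qquad\text{and}\qquad \kappa(Q),\ \kappa(P)\ge\tfrac12\|Q\|\|P\|\quad\text{if }d=m.\tag{2.2}$$
It therefore suffices to estimate $\|Q\|\|P\|$. For unit vectors $u,v$, the Cauchy–Schwarz inequality gives
$$\sum_k|u^*q_k|\,|p_k^*v|\le\|Q\|\|P\|.\tag{2.3}$$

### 2.2. Oblique projectors

Set $G_0=0$ and, for $1\le k\le m$ and $S\subseteq\{1,\dots,m\}$,
$$G_k=X_k(Y_k^*WX_k)^{-1}Y_k^*=\sum_{j\le k}q_jp_j^*,\qquad G_S=\sum_{k\in S}q_kp_k^* .$$
These matrices do not depend on the scaling, and $G_SWG_S=G_S$. The sketched oblique projectors of [9] are the matrices $G_kW$. The next lemma shows that such matrices are controlled by their quadratic forms.

**Lemma 2.1.** *Let $W\in\mathcal W$, and let $G\in\mathbb K^{d\times d}$ satisfy $GWG=fG$ with $f\in\mathbb K$.*

*(i) There is a unit vector $w\in\mathbb K^d$ with $\|G\|\le6|w^*Gw|$.*

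*(ii) If $\mathbb K=\mathbb C$ and $f=1$, there is a unit vector $w$ with $\|G\|\le2+6|\operatorname{Im}w^*Gw|$.*

*Proof.* We may assume $G\ne0$ and, after multiplying $G$ by a unimodular scalar, $f\ge0$. The matrix $B=W^{1/2}GW^{1/2}$ satisfies $B^2=fB$ and $\|B\|\ge\|G\|/2$. In an orthonormal basis that extends a basis of its range,
$$B=\begin{pmatrix}fI&R\\0&0\end{pmatrix}.$$
Put $r=\|R\|$, with $r=0$ if $R$ is absent. Then $\|B\|^2=f^2+r^2$. The matrix $(B+B^*)/2$ has the eigenvalue $(f+\sqrt{f^2+r^2})/2\ge\|B\|/2$. If $f=1$, the matrix $(B-B^*)/(2i)$ has the eigenvalue $r/2\ge(\|B\|-1)/2$.

In either case, let $x$ be a corresponding unit eigenvector and let $w=W^{1/2}x/\|W^{1/2}x\|$. Then $w^*Gw=x^*Bx/x^*Wx$ and $x^*Wx\le3/2$, which gives the claims. ∎

### 2.3. Sign vectors

For every $N$ there is an explicit list $\Xi_N$ of $O(N^2)$ vectors in $\{\pm1\}^N$ such that a uniformly chosen member $\xi$ has unbiased, four-wise independent entries [1]. For $a\in\mathbb C^N$ we then have $\mathbb E|a^*\xi|^2=\|a\|^2$ and $\mathbb E|a^*\xi|^4\le3\|a\|^4$. The Hölder and Paley–Zygmund inequalities give
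$$\mathbb E|a^*\xi|\ge\|a\|/\sqrt3,\qquad \mathbb P\big(|a^*\xi|\ge\|a\|/2\big)\ge3/16.\tag{2.4}$$

### 2.4. Optimal scaling

Let $\chi=\min_D\|QD\|\|PD^{-*}\|$, where $D$ ranges over invertible diagonal matrices. The following lemma is a form of Tselishchev's theorem [14, Theorem 2.2], and its averaging step is taken from that paper. We give a proof that covers both fields and produces the set $S$.

**Lemma 2.2.** *There is a set $S$ with $\chi\le12\|G_S\|$.*

*Proof.* Let $\rho,\sigma$ range over positive semidefinite matrices of trace one, and let $t$ range over $(0,\infty)^m$. By the arithmetic–geometric mean inequality,
$$\chi=\min_t\ \max_{\rho,\sigma}\ \frac12\sum_k\big(t_k\,q_k^*\rho q_k+t_k^{-1}p_k^*\sigma p_k\big).$$
The function is convex in $t$ and affine in $(\rho,\sigma)$, and the latter lie in a compact convex set. The minimax theorem [13] yields
$$\chi=\max_{\rho,\sigma}\sum_k(q_k^*\rho q_k)^{1/2}(p_k^*\sigma p_k)^{1/2}.\tag{2.5}$$
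Take a maximizer, and put $u=\rho^{1/2}\xi$ and $v=\sigma^{1/2}\xi'$ with independent $\xi,\xi'\in\Xi_d$. Let $c_k=u^*q_k\,p_k^*v$. By (2.4) we have $\mathbb E\sum|c_k|\ge\chi/3$, while $\mathbb E\|u\|\|v\|\le1$. Hence some outcome with $u,v\neq0$ satisfies $\sum|c_k|\ge\frac\chi3\|u\|\|v\|$.

Among the four sets $\{k:\pm\operatorname{Re}c_k>0\}$ and $\{k:\pm\operatorname{Im}c_k>0\}$, one set $S$ satisfies $|u^*G_Sv|=|\sum_{k\in S}c_k|\ge\frac14\sum|c_k|$. ∎

## 3. Adapting the sketch to the input

In this section we construct $W$. We first introduce the function to be increased, then a starting point and the directions of the updates.

### 3.1. The potential

For $W\in\mathcal W$, write $E=(W-I)/\varepsilon$ and define
$$\Phi(W)=\det(I-E^2)^m\prod_{k=1}^m|f_k(W)|.$$
Thus $\Phi(W)>0$ exactly when $\|E\|<1$ and there is no breakdown. Assume this, let $w$ be a unit vector, and put
$$\alpha=\varepsilon^{-1}w^*(I+E)^{-1}w,\qquad\beta=\varepsilon^{-1}w^*(I-E)^{-1}w.$$
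For real $z$, the matrix $W+zww^*$ belongs to $\mathcal W$ exactly when $z\in J_w=[-1/\alpha,1/\beta]$. On this interval, the matrix determinant lemma gives
$$\frac{\Phi(W+zww^*)}{\Phi(W)}=|g_w(z)|,\qquad g_w(z)=(1+\alpha z)^m(1-\beta z)^m\prod_{k=1}^m(1+z\,w^*G_kw).\tag{3.1}$$
We call $w$ *improving* if $|g_w(z)|>2$ for some $z\in J_w$.

### 3.2. Starting point

**Proposition 3.1.** *Let $\eta=\varepsilon/(24m^2)$. With $m$ rank-one updates of $I$ one obtains a Hermitian $W_0$ such that $\|W_0-I\|\le\varepsilon/2$ and $|f_k(W_0)|\ge\eta^m$ for all $k$.*

*Proof.* Put $f_0=1$ and $\tau=\varepsilon/(2m)$. Suppose that after $k-1$ updates we have $\|W-I\|\le(k-1)\tau$ and $|f_j(W)|\ge\eta^{k-1}$ for all $j<k$.

The matrix $G=X_k\operatorname{adj}(Y_k^*WX_k)Y_k^*$ satisfies $GWG=f_k(W)G$. Moreover $\|G\|\ge|f_{k-1}(W)|$, because $f_{k-1}(W)$ is an entry of the adjugate. Lemma 2.1(i) gives a unit vector $w$ with $|w^*Gw|\ge\eta^{k-1}/6$.

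The functions $\ell_j(z)=f_j(W+zww^*)$, $1\le j\le k$, are affine and not identically zero, and $\ell_k$ has slope $w^*Gw$. They have at most $m$ zeros in total. Hence one of the $m+1$ points $z=0,\tau/m,2\tau/m,\dots,\tau$ is at distance at least $\tau/(2m)$ from all these zeros. At this point,
$$|\ell_j(z)|\ge\frac{|\ell_j(0)|}{1+2m}\ge\eta^k\quad(j<k),\qquad|\ell_k(z)|\ge\frac{\eta^{k-1}}6\cdot\frac\tau{2m}=\eta^k.$$
Replacing $W$ by $W+zww^*$ completes the induction. ∎

### 3.3. Test vectors

To every $W$ with $\Phi(W)>0$ we associate the following unit vectors, at most $2m+2$ in number.

**(T1)** An eigenvector of $E$ for an eigenvalue of largest modulus.

**(T2)** The vector given by Lemma 2.1 for $G=G_S$, where $S$ comes from Lemma 2.2. We use part (i) if $\mathbb K=\mathbb R$ and part (ii) if $\mathbb K=\mathbb C$.

**(T3)** These vectors are used only for $\mathbb K=\mathbb R$. Let $Q,P$ be balanced, let $B_k=q_kp_k^T+p_kq_k^T$, and let $u$ be a unit eigenvector of $QQ^T+PP^T$ for its largest eigenvalue. Let $b_1\ge\dots\ge b_m$ be the numbers $\|B_ku\|$ in decreasing order.

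For each $N\le m$, choose a matrix $U_N$ with $N$ orthonormal columns whose range contains the $N$ longest of the vectors $B_ku$. By (2.4) and averaging over $\xi\in\Xi_N$, some unit vector $v=U_N\xi/\sqrt N$ satisfies
$$|v^TB_ku|\ge\frac{b_N}{2\sqrt N}\qquad\text{for at least }3N/16\text{ indices }k.\tag{3.2}$$
The test vectors for this $N$ are $w_\pm=(v\pm u)/\|v\pm u\|$, omitting one if its denominator vanishes.

### 3.4. General algorithm

> **Algorithm 3.1.**
> 1. Set $W=W_0$, as in Proposition 3.1.
> 2. While some test vector $w$ of $W$ is improving, replace $W$ by $W+zww^*$, where $z$ maximizes $|g_w|$ on $J_w$.
> 3. Return $W$ and the sketch $\Omega=W^{1/2}V^*$.

**Proposition 3.2.** *Algorithm 3.1 performs at most $m^2\log_2(64m^2/\varepsilon)$ updates in step 2, and its output satisfies $\Phi(W)>0$.*

*Proof.* We have $\Phi(W_0)\ge(3/4)^{md}\eta^{m^2}\ge(9\eta/16)^{m^2}$, while $\Phi\le(3/2)^{m^2}$ on $\mathcal W$. Every update at least doubles $\Phi$. ∎

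**Remark 3.3.** After an $O(nm^2)$ reduction to $\mathcal V$, the work does not depend on $n$. Each pass needs polynomially many operations with matrices of order at most $2m$, the semidefinite program (2.5), and at most $2m+2$ univariate polynomial maximizations. We regard these subproblems as solved exactly. For the balanced bound over $\mathbb R$, the vector (T2) and the semidefinite program can be dropped.

## 4. Theoretical analysis

In this section we show that Algorithm 3.1 attains the best possible order. Define
$$\kappa^{\mathbb K}_{\rm bal}(m,\varepsilon)=\sup_{n,\,X,\,Y}\ \inf_\Omega\ \max\{\kappa(Q),\kappa(P)\}.$$
Here $X,Y\in\mathbb K^{n\times m}$ have full column rank, $\Omega$ is any $\varepsilon$-embedding for $\mathcal V$ over $\mathbb K$, and $Q,P$ are balanced. A breakdown counts as $+\infty$. Define $\kappa^{\mathbb K}_{\rm free}(m,\varepsilon)$ in the same way, with the infimum also taken over all scalings.

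**Theorem 4.1.** *For all $m\ge2$ and $0<\varepsilon\le1/2$, the following hold.*

*(i) $\kappa^{\mathbb R}_{\rm bal}(m,\varepsilon)\asymp\kappa^{\mathbb C}_{\rm bal}(m,\varepsilon)\asymp m^{3/2}/\varepsilon$.*

*(ii) $\kappa^{\mathbb C}_{\rm free}(m,\varepsilon)\asymp m/\varepsilon$.*

*(iii) $cm/\varepsilon\le\kappa^{\mathbb R}_{\rm free}(m,\varepsilon)\le Cm\log m/\varepsilon$. If $\varepsilon\le m^{-2}$, then $\kappa^{\mathbb R}_{\rm free}(m,\varepsilon)\asymp m\log m/\varepsilon$.*

*For every input, the sketch returned by Algorithm 3.1 satisfies the upper bounds for its field.*

### 4.1. Upper bounds

Let $W$ be the output of Algorithm 3.1, and put
$$\Lambda=800\,m/\varepsilon,\qquad\delta_k(w)=w^*q_k\,p_k^*w=w^*G_kw-w^*G_{k-1}w .$$

**Proposition 4.2.** *We have $\|E\|\le10/11$, and every test vector $w$ satisfies*
$$\sum_{k=1}^m|\operatorname{Im}\delta_k(w)|\le\Lambda,\tag{4.1}$$
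$$\#\{k:|\delta_k(w)|\ge t\}\le\Lambda/t\qquad\text{for all }t>0.\tag{4.2}$$

*Proof.* Let $w$ be the vector (T1), with eigenvalue $\mu\in(-1,1)$. Substituting $z=\varepsilon(x-\mu)$ with $x\in[-1,1]$ in (3.1) gives
$$g_w(z)=\Big(\frac{1-x^2}{1-\mu^2}\Big)^mF(x),\qquad\deg F\le m,\quad F(\mu)=1 .$$
Chebyshev's inequality (A.1), rescaled to $[-\frac12,\frac12]$, gives $1\le T_m(2)\max_{|x|\le1/2}|F(x)|$. Also
$$2T_m(2)=(2+\sqrt3)^m+(2-\sqrt3)^m\le4^m .$$
Hence $|F(x)|\ge2\cdot4^{-m}$ for some $|x|\le1/2$. Since $w$ is not improving,
$$2\ge\Big(\frac{3/4}{1-\mu^2}\Big)^m\,2\cdot4^{-m}.$$
Thus $1-\mu^2\ge3/16$, and $\|E\|=|\mu|\le10/11$.

Now let $w$ be any test vector. We have $\alpha,\beta\le11/\varepsilon$, so $|g_w|\le2$ on $[-\varepsilon/11,\varepsilon/11]$. Apply Lemma A.1 with $\nu=3m$ and $h=\varepsilon/11$. The numbers $a_k=w^*G_kw$ then satisfy
$$\sum_k|\operatorname{Im}a_k|\le\frac{66m}\varepsilon,\qquad\#\{k:|a_k|\ge t\}\le\frac{198m}{\varepsilon t}.$$
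Since $\delta_k=a_k-a_{k-1}$ and $a_0=0$, the first estimate gives (4.1). If $|\delta_k|\ge t$, then $|a_k|\ge t/2$ or $|a_{k-1}|\ge t/2$. So at most $792m/(\varepsilon t)$ indices have $|\delta_k|\ge t$, which gives (4.2). ∎

**Proposition 4.3.** *The optimal scaling satisfies $\chi\le73\Lambda$ if $\mathbb K=\mathbb C$, and $\chi\le72\Lambda(1+\log m)$ if $\mathbb K=\mathbb R$. In both cases, the balanced bases satisfy $\|Q\|\|P\|\le86\Lambda\sqrt m$.*

*Proof.* Let $w$ be the vector (T2), so that $w^*G_Sw=\sum_{k\in S}\delta_k(w)$. Over $\mathbb C$, Lemmas 2.2 and 2.1(ii) together with (4.1) give $\chi\le12(2+6\Lambda)\le73\Lambda$.

Over $\mathbb R$, (4.2) shows that the $N$th largest of the $|\delta_k(w)|$ is at most $\Lambda/N$. Hence $\sum|\delta_k(w)|\le\Lambda(1+\log m)$, and Lemmas 2.2 and 2.1(i) give the claimed bound on $\chi$.

Now let $Q,P$ be balanced, and let $\tilde Q,\tilde P$ be optimally scaled. For every unit vector $x$,
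$$\|Q^*x\|^2=\sum_k\frac{\|\tilde p_k\|}{\|\tilde q_k\|}|\tilde q_k^*x|^2\le\sum_k\|\tilde p_k\|\,|\tilde q_k^*x|\le\|\tilde P\|_F\|\tilde Q\|\le\sqrt m\,\chi .$$
The same holds for $P$, so $\|Q\|\|P\|\le\sqrt m\,\chi$. This settles the complex case.

In the real case we use the vectors (T3) to avoid the logarithm. The vectors $q_k+p_k$ and $q_k-p_k$ are orthogonal, and
$$B_k=\tfrac12(q_k+p_k)(q_k+p_k)^T-\tfrac12(q_k-p_k)(q_k-p_k)^T.$$
Therefore $(B_k^2)^{1/2}=q_kq_k^T+p_kp_k^T$. It follows that
$$\|Q\|\|P\|\le\|QQ^T+PP^T\|=\sum_ku^T(B_k^2)^{1/2}u\le\sum_k\|B_ku\|=\sum_{N=1}^mb_N.\tag{4.3}$$
Fix $N$ with $b_N>0$, and let $v$ be as in (3.2). Polarization gives
$$2\,v^TB_ku=\|v+u\|^2\delta_k(w_+)-\|v-u\|^2\delta_k(w_-).$$
The two squared norms add up to $4$, so $|v^TB_ku|\le2\max_\pm|\delta_k(w_\pm)|$. By (3.2), one of the vectors $w_\pm$ has $|\delta_k(w_\pm)|\ge b_N/(4\sqrt N)$ for at least $3N/32$ indices. Then (4.2) gives $3N/32\le4\Lambda\sqrt N/b_N$, and so $b_N\le43\Lambda/\sqrt N$. Summing in (4.3) concludes the proof. ∎

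Together with (2.2), this proves all the upper bounds in Theorem 4.1.

### 4.2. Lower bounds

All the examples below are real, invertible $m\times m$ matrices. By (2.2), it suffices to bound $\|Q\|\|P\|$ from below for every $W\in\mathcal W$ that avoids breakdown. The first examples are built from a cyclic shift.

**Lemma 4.4.** *Let $\ell\ge2$, and let $h_1,\dots,h_\ell$ be vectors whose Gram matrix is within $\varepsilon$ of $I$. Put $h_{\ell+1}=h_1$. Suppose that $\hat P^*\hat Q=I_\ell$ and that, for all $k\le \ell$,*
$$\operatorname{range}\hat Q_k=\operatorname{span}(h_1,\dots,h_k),\qquad\operatorname{range}\hat P_k=\operatorname{span}(h_2,\dots,h_{k+1}).$$

*(i) Then $\|\hat Q\|\|\hat P\|\ge(\ell-1)/(2\varepsilon)$.*

*(ii) If moreover $\|\hat p_k\|\le\sqrt3\|\hat q_k\|$ for all $k$, then $\|\hat Q\|^2\ge(\ell-1)^{3/2}/(6\varepsilon)$.*

*Proof.* Let $r_k$ be the component of $h_1$ orthogonal to $h_2,\dots,h_k$, with $r_1=h_1$. The vector $\hat q_k$ lies in $\operatorname{span}(h_1,\dots,h_k)$ and is orthogonal to $h_2,\dots,h_k$, so it is a multiple of $r_k$. In particular, the $r_k$ are linearly independent.

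Write $r_k-r_{k+1}=\omega_kv_k$ with $\omega_k>0$ and $\|v_k\|=1$, and put $u=r_\ell/\|r_\ell\|$. The vectors $v_1,\dots,v_{\ell-1},u$ are orthonormal, and
$$r_k=r_\ell+\sum_{j=k}^{\ell-1}\omega_jv_j .$$
The hypothesis on the Gram matrix gives
$$\|r_k\|^2\in[1-\varepsilon,1+\varepsilon],\qquad\sum_k\omega_k^2=\|h_1-r_\ell\|^2\le\frac{\varepsilon^2}{1-\varepsilon}.$$
For the last bound, note that $|x^*h_1|\le\varepsilon\|x\|/\sqrt{1-\varepsilon}$ for every $x\in\operatorname{span}(h_2,\dots,h_\ell)$. Hölder's inequality now yields
$$\sum_{k<\ell}\omega_k^{-1}\ge(\ell-1)^{3/2}\,\frac{\sqrt{1-\varepsilon}}\varepsilon.\tag{4.4}$$
For $k<\ell$, the $k$th vector of the basis dual to $(r_j)$ is
$$\tilde p_k=v_k/\omega_k-v_{k-1}/\omega_{k-1},$$
where the second term is absent for $k=1$. Thus $\hat q_k\hat p_k^*=r_k\tilde p_k^*$.

For (i), let $v=(\ell-1)^{-1/2}\sum_k(-1)^kv_k$. We have $u^*r_k=\|r_\ell\|$ and $|\tilde p_k^*v|\ge(\ell-1)^{-1/2}\omega_k^{-1}$. By (2.3) and (4.4),
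$$\|\hat Q\|\|\hat P\|\ge(1-\varepsilon)(\ell-1)/\varepsilon .$$

For (ii), we have $\|\hat q_k\|^2\ge\|\hat q_k\|\|\hat p_k\|/\sqrt3\ge\|r_k\|/(\sqrt3\,\omega_k)$ for $k<\ell$. Therefore
$$\|\hat Q\|^2\ge\sum_{k<\ell}|u^*\hat q_k|^2=\sum_{k<\ell}\|\hat q_k\|^2\frac{\|r_\ell\|^2}{\|r_k\|^2}\ge\frac{1-\varepsilon}{\sqrt{3(1+\varepsilon)}}\sum_{k<\ell}\omega_k^{-1}.$$
The claim follows from (4.4) and $\varepsilon\le1/2$. ∎

**Proposition 4.5.** *Over either field, the following hold.*

*(i) There are $X,Y$ such that $\|Q\|\|P\|\ge(m-1)/(3\varepsilon)$ for every $W\in\mathcal W$ and every scaling.*

*(ii) If $\ell=\lfloor m/2\rfloor\ge2$, there are $X,Y$ such that the balanced bases satisfy $\|Q\|\|P\|\ge(\ell-1)^{3/2}/(9\varepsilon)$ for every $W\in\mathcal W$.*

*Proof.* Let $Z_\ell=[e_2,\dots,e_\ell,e_1]$. Put $\hat Q=W^{1/2}Q$ and $\hat P=W^{1/2}P$, so that $\|Q\|\|P\|\ge\frac23\|\hat Q\|\|\hat P\|$.

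For (i), take $X=I_m$ and $Y=Z_m$, and apply Lemma 4.4(i) with $h_k=W^{1/2}e_k$.

For (ii), take $X=\operatorname{diag}(I_\ell,Z_\ell)$ and $Y=\operatorname{diag}(Z_\ell,I_\ell)$. If $m$ is odd, append a diagonal entry $1$ to both. Balancing gives $\|\hat p_k\|/\|\hat q_k\|\in[1/\sqrt3,\sqrt3]$. Lemma 4.4(ii), applied to the first $\ell$ columns, gives $\|\hat Q\|^2\ge(\ell-1)^{3/2}/(6\varepsilon)$.

The first $\ell$ columns of $\hat Q$ and of $\hat P$ span the same space $\mathcal U$, so the next $\ell$ columns of both are orthogonal to $\mathcal U$. These columns satisfy the hypotheses of the lemma with $\hat Q$ and $\hat P$ exchanged, where $h_k$ is the component of $W^{1/2}e_{\ell+k}$ orthogonal to $\mathcal U$. Indeed, the Gram matrix of these $h_k$ is a Schur complement of a principal submatrix of $W$, so its spectrum lies in $[1-\varepsilon,1+\varepsilon]$. Hence $\|\hat P\|^2$ obeys the same lower bound. ∎

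The last example shows that the logarithm is needed over $\mathbb R$. A single entry of $W$ decides how close the process comes to breakdown at many steps, and the dangerous values of that entry are spread over its whole admissible interval.

**Proposition 4.6.** *Let $\mathbb K=\mathbb R$, $m\ge400$, $\varepsilon\le m^{-2}$ and $N=\lfloor m/2\rfloor-1$. There are $X,Y$ such that, for every $W\in\mathcal W$ and every scaling,*
$$\|Q\|\|P\|\ge\frac N{2\varepsilon}\Big(\log\frac{\sqrt m}6-2\Big).$$

*Proof.* Put $t_0=0$ and, for $1\le j\le N$,
$$t_{2j-1}=3\varepsilon,\qquad t_{2j}=(2j/N-1)\varepsilon .$$
Choose $a,b\in\mathbb R^{2N}$ with $a_ib_i=t_i-t_{i-1}$ and $|a_i|=|b_i|$. Then $\|a\|^2=\|b\|^2\le8N\varepsilon\le4/m$. For orthonormal vectors $u,v,e_1,\dots,e_{2N}$, let
$$X=[\,u,\ e_1+a_1v,\ \dots,\ e_{2N}+a_{2N}v,\ v\,],$$
$$Y=[\,v,\ e_1+b_1u,\ \dots,\ e_{2N}+b_{2N}u,\ u\,].$$
If $m$ is odd, append one further orthonormal vector to both.

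The middle $2N$ columns of $X$, and those of $Y$, form matrices of norm at most $\sqrt2$. For $1\le i\le2N$ we therefore have
$$Y_{i+1}^TWX_{i+1}=\begin{pmatrix}z&\tilde a^T\\ \tilde b&I+F\end{pmatrix},\qquad z=v^TWu\in[-\varepsilon,\varepsilon].$$
Here $\|F\|\le2\varepsilon$, and $\tilde a,\tilde b$ are within $2\varepsilon$ of the vectors formed by the first $i$ entries of $a,b$. In particular, $\|\tilde a\|,\|\tilde b\|\le3/\sqrt m$ and $\|(I+F)^{-1}-I\|\le4\varepsilon$. The Schur complement $s_i=z-\tilde a^T(I+F)^{-1}\tilde b$ then satisfies
$$|s_i-(z-t_i)|\le\frac{8\varepsilon}{\sqrt m}+4\varepsilon^2+\frac{36\varepsilon}m\le\frac{10\varepsilon}{\sqrt m}\le\frac\varepsilon2 .$$
Hence $|s_{2j-1}|\ge\varepsilon$ for all $j$.

Both $X_{i+1}^Tu$ and $Y_{i+1}^Tv$ equal the first coordinate vector, so $u^TG_{i+1}v=1/s_i$. By (2.3),
$$\|Q\|\|P\|\ge\sum_{j=1}^N\Big|\frac1{s_{2j}}-\frac1{s_{2j-1}}\Big|\ge\sum_{j=1}^N\frac1{|s_{2j}|}-\frac N\varepsilon .$$
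Among the grid points $t_2,t_4,\dots,t_{2N}$, the $i$th closest to $z$ is at distance at most $2i\varepsilon/N$. With $\theta=5N/\sqrt m$, and using $N\ge\sqrt m$, we obtain
$$\sum_{j=1}^N\frac1{|s_{2j}|}\ge\frac N{2\varepsilon}\sum_{i=1}^N\frac1{i+\theta}\ge\frac N{2\varepsilon}\log\frac N{1+\theta}\ge\frac N{2\varepsilon}\log\frac{\sqrt m}6 .\qquad∎$$

Propositions 4.5 and 4.6 give all the lower bounds in Theorem 4.1 for large $m$. For bounded $m$, they all follow from Proposition 4.5(i). This completes the proof of the theorem.

**Remark 4.7.** In [9], the sketch is required to embed $\operatorname{range}X$ and $\operatorname{range}Y$ only separately. Theorem 4.1 holds under that convention too. Our sketch embeds the sum of the two ranges, and the two ranges coincide in all our examples.

**Remark 4.8.** In Proposition 4.6, a complex sketch could move $z$ off the real axis and avoid all the points $t_{2j}$ at once. By Theorem 4.1(ii), complex arithmetic removes the logarithm for every real input.

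## 5. Applications to nonsymmetric Lanczos and LU factorization

### 5.1. The nonsymmetric Lanczos algorithm

Call $(X,Y)$ a *Krylov pair* if $x_k=A^{k-1}x_1$ and $y_k=(A^*)^{k-1}y_1$ for some matrix $A$. The sketched Lanczos algorithm of [9, Section 5] computes the bases (2.1) for such a pair. Whenever both Krylov subspaces have dimension $m$, Theorem 4.1 thus provides a sketch for which the algorithm builds its $m$ pairs of vectors without breakdown and with the stated conditioning. The Krylov structure does not allow better bounds.

**Proposition 5.1.** *Theorem 4.1 remains true if the suprema are restricted to Krylov pairs.*

*Proof.* Let $X,Y$ be one of the examples of Section 4.2, with a positive lower bound $K$ on $\|Q\|\|P\|$. Put $Y^{(j)}=Y+j^{-1}X^{-*}$. For large $j$, all leading minors of $(Y^{(j)})^*X=Y^*X+j^{-1}I$ are nonzero. Hence (2.1) has a solution $\bar Q,\bar P$ for $(X,Y^{(j)})$ with $W=I$.

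Let $T$ be the matrix with ones on the first subdiagonal and superdiagonal and zeros elsewhere, and let $A=\bar QT\bar P^*$. Then $A\bar Q=\bar QT$ and $A^*\bar P=\bar PT$. So the Krylov pair generated by $A$, $\bar q_1$ and $\bar p_1$ has the same nested ranges as $(X,Y^{(j)})$.

Suppose that, for infinitely many $j$, some $W^{(j)}\in\mathcal W$ gave bases with $\|Q^{(j)}\|\|P^{(j)}\|\le K/2$. We may assume that both sequences of bases are bounded. In the free case we rescale so that $\|Q^{(j)}\|=\|P^{(j)}\|$, and in the balanced case the Frobenius norms are already equal. A subsequential limit then satisfies (2.1) for $(X,Y)$, is balanced in the balanced case, and has $\|Q\|\|P\|\le K/2$. This is a contradiction. ∎

### 5.2. LU factorization without pivoting

**Corollary 5.2.** *For every $M\in\mathbb K^{m\times m}$ with $\|M\|\le1$, there is $F\in\mathbb K^{m\times m}$ with $\|F\|\le\varepsilon$ such that $M+F=LU$, with $L$ lower triangular, $U$ upper triangular, and*
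$$\|L^{-1}\|\|U^{-1}\|\le\begin{cases}Cm/\varepsilon,&\mathbb K=\mathbb C,\\ Cm\log m/\varepsilon,&\mathbb K=\mathbb R.\end{cases}$$
*The same bounds hold for $\|L\|\|U\|$. Neither factor is required to have unit diagonal.*

*Proof.* The matrices
$$X=\begin{pmatrix}M\\(I-M^*M)^{1/2}\end{pmatrix},\qquad Y=\begin{pmatrix}I\\0\end{pmatrix}$$
have orthonormal columns and satisfy $Y^*X=M$. Take $\Omega$ from Algorithm 3.1, and put $M+F=(\Omega Y)^*\Omega X$, so that $\|F\|\le\varepsilon$. The optimally scaled bases $Q=XU^{-1}$ and $P=YL^{-*}$ give $M+F=LU$ with $\|L^{-1}\|\|U^{-1}\|=\chi$, and Proposition 4.3 applies. For the last bound, use $L=(M+F)U^{-1}$ and $U=L^{-1}(M+F)$. ∎

## 6. Concluding remarks

We have determined how far a sketch of distortion $\varepsilon$ can improve the conditioning of the two-sided Gram–Schmidt process. With paired vectors of equal length, the best guarantee has order $m^{3/2}/\varepsilon$. With free scaling it has order $m/\varepsilon$ over $\mathbb C$, and over $\mathbb R$ an additional logarithm is necessary for small $\varepsilon$. In contrast with one-sided sketched orthogonalization, no choice of sketch gives a bound independent of $m$.

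We do not know whether the logarithm is needed over $\mathbb R$ when $\varepsilon$ is fixed. Algorithm 3.1 needs all the columns in advance and is much more expensive than applying a random sketch. We have neither optimized its constants nor analyzed it in finite precision. It would be interesting to know whether a cheaper method can attain the same orders.

## References

[1] N. Alon, L. Babai and A. Itai, *A fast and simple randomized parallel algorithm for the maximal independent set problem*, J. Algorithms 7 (1986).

[2] O. Balabanov and L. Grigori, *Randomized Gram–Schmidt process with application to GMRES*, SIAM J. Sci. Comput. 44 (2022).

[3] J. Banks, A. Kulkarni, S. Mukherjee and N. Srivastava, *Gaussian regularization of the pseudospectrum and Davies' conjecture*, Comm. Pure Appl. Math. 74 (2021).

[4] K. Bergermann, *Deterministic sketching for Krylov subspace methods*, arXiv:2604.07158.

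[5] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.

[6] M. J. Colbrook, *Deterministic regularisation of the nonsymmetric eigenproblem*, arXiv:2611.28614.

[7] E. B. Davies, *Approximate diagonalization*, SIAM J. Matrix Anal. Appl. 29 (2007).

[8] A. Glazyrin, R. Karasev and A. Polyanskii, *Covering by planks and avoiding zeros of polynomials*, arXiv:2112.05382.

[9] L. Grigori, L. Piccinini and I. Simunec, *Randomized biorthogonalization through a two-sided Gram-Schmidt process*, arXiv:2509.04386.

[10] O. Ortega-Moreno, *An optimal plank theorem*, Proc. Amer. Math. Soc. 149 (2021).

[11] B. N. Parlett, D. R. Taylor and Z. A. Liu, *A look-ahead Lanczos algorithm for unsymmetric matrices*, Math. Comp. 44 (1985).

[12] A. Sankar, D. A. Spielman and S.-H. Teng, *Smoothed analysis of the condition numbers and growth factors of matrices*, SIAM J. Matrix Anal. Appl. 28 (2006).

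[13] M. Sion, *On general minimax theorems*, Pacific J. Math. 8 (1958).

[14] A. Tselishchev, *Rescaling of unconditional Schauder frames in Hilbert spaces and completely bounded maps*, arXiv:2508.02802.

[15] Y. Zhao, *Exploring a planet, revisited*, Amer. Math. Monthly 129 (2022).

## Appendix A. A technical lemma

We use three classical inequalities of Chebyshev and Bernstein, see [5]. Let $g$ be a complex polynomial of degree at most $\nu$ with $|g|\le1$ on $[-1,1]$, and let $T_\nu$ be the Chebyshev polynomial. Then
$$|g(x)|\le|T_\nu(x)|\quad(x\in\mathbb R,\ |x|\ge1),\qquad|g'(0)|\le\nu,\qquad\Big|g\Big(\frac{\omega+\omega^{-1}}2\Big)\Big|\le|\omega|^\nu\quad(|\omega|\ge1).\tag{A.1}$$
Every $\zeta\in\mathbb C$ can be written as $(\omega+\omega^{-1})/2$ with $|\omega|\ge1$, and then $|\zeta|\ge\sinh\log|\omega|\ge\log|\omega|$. So the last inequality implies $|g(\zeta)|\le e^{\nu|\zeta|}$.

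**Lemma A.1.** *Let $g(z)=\prod_{j=1}^\nu(1+a_jz)$ with $a_j\in\mathbb C$, and suppose that $|g|\le2$ on $[-h,h]$. Then*
$$\sum_j|\operatorname{Im}a_j|\le\frac{2\nu}h,\qquad\#\{j:|a_j|\ge t\}\le\frac{6\nu}{ht}\quad\text{for all }t>0.$$

*Proof.* Replace $a_j$ by $\bar a_j$ whenever $\operatorname{Im}a_j<0$. The resulting polynomial $\tilde g$ has the same modulus as $g$ on the real line. By (A.1),
$$\sum_j|\operatorname{Im}a_j|=\operatorname{Im}\tilde g'(0)\le2\nu/h .$$

For the second claim, let $N$ be the number of indices with $|a_j|\ge t$. We may assume $N\ge1$. We have $|g(\zeta)|\le2e^{\nu|\zeta|/h}$ for all $\zeta\in\mathbb C$. Jensen's formula on the circle of radius $R=e^2/t$ gives
$$2N\le\sum_j\log^+(R|a_j|)=\frac1{2\pi}\int_0^{2\pi}\log|g(Re^{i\phi})|\,d\phi\le\log2+\frac{e^2\nu}{ht}.$$
Since $2N-\log2\ge(2-\log2)N$ and $e^2/(2-\log2)<6$, the claim follows. ∎
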